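# Generalization of ERM in Stochastic Linear Programming: Structure Does Not Remove the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic convex optimization over a ball in $\mathbb R^d$, empirical risk minimization (ERM) can require $\Omega(d)$ samples when other algorithms need only $O(1)$ or $O(\log d)$. The standard examples are maxima of exponentially many affine functions. Feldman (2016) asked whether some class that covers most practical problems has uniform convergence with at most logarithmic dependence on $d$.

We show that no such class contains two-stage stochastic linear programming. In every $\ell_p/\ell_q$ setup we construct $1$-Lipschitz losses, each the value of a linear program with $d^{1+o(1)}$ nonzero coefficients, for which ERM needs $d^{1-o(1)}/\epsilon$ samples. This holds for every $\epsilon\le 1/4$, and the overfitting minimizer is unique. Uniform convergence for such losses needs $d^{1-o(1)}/\epsilon^2$ samples. For semidefinite programs of polynomial size we obtain $\Omega(d/\epsilon)$ and $\Omega(d/\epsilon^2)$, the same as Feldman's bounds for arbitrary convex losses. The main ingredient is a code of almost linear length whose relative distance $1-o(1)$ is certified by linear programs of almost linear size.

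## 1 Introduction

In stochastic convex optimization (SCO) we receive independent convex functions $f^1,\dots,f^n$ from an unknown distribution $D$. The aim is to minimize $F_D(x)=\mathbb E_{f\sim D}[f(x)]$ over a convex set $\mathcal K\subseteq\mathbb R^d$. ERM, also called sample average approximation, minimizes $F_S=\frac1n\sum_i f^i$ instead.

For $1$-Lipschitz losses on the Euclidean unit ball, stochastic gradient descent reaches accuracy $\epsilon$ from $O(1/\epsilon^2)$ samples [NJLS09]. Shalev-Shwartz et al. [SSSS09] showed that ERM can need $\Omega(\log d)$ samples. Feldman [Fel16] raised this to $\Omega(d/\epsilon)$, and Carmon, Livni and Yehudayoff [CLY24] proved an upper bound of $\tilde O(d/\epsilon+1/\epsilon^2)$. Burla and Livni [BL26] showed that a linear lower bound holds even when the empirical minimizer is unique.

These linear lower bounds use maxima of $2^{\Omega(d)}$ affine functions. Feldman showed that such a maximum can be evaluated quickly by running a decoder. A decoder, however, does not give a small convex formulation, and convex problems are normally specified by such formulations. The classical example is a *two-stage stochastic linear program*, whose loss is
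$$f(x)=\min_u\{\langle c,u\rangle : Bu\ge h-Cx\}$$
for random data $(c,B,C,h)$. It is one of the main applications of sample average approximation [SN05, NJLS09].

Some kinds of structure do remove the dimension. Generalized linear losses have dimension-free uniform convergence in the Euclidean setup [KST08]. For an explicit maximum of $s$ Lipschitz affine functions, the covering bounds of [Zha02] give a logarithmic dependence on $s$. Feldman [Fel16, Discussion] asked whether dimension-free or logarithmic bounds extend to a class covering most SCO problems of practical interest. We are not aware of any earlier lower bound polynomial in $d$, at constant accuracy and for $p\le2$, for losses with small linear or semidefinite formulations.

### 1.1 Overview of Results

We answer Feldman's question negatively for every class that contains the Lipschitz value functions of linear programs of almost linear size.

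**Linear programs:** We construct $1$-Lipschitz losses of LP size $d^{1+o(1)}$ for which ERM can have excess risk $1-o(1)$ after $d^{1-o(1)}$ samples (Theorem 3.3). For $p=1$ the entire empirical problem is a linear program, and mirror descent solves the stochastic problem to constant accuracy from $O(\log d)$ samples.

**Certified codes:** Feldman's low-complexity loss maximizes the correlation with all codewords whose $j$-th message bit is $1$. We maximize over a small relaxation of that set. Every point of the relaxation, including every fractional point, must then be far from the codewords whose $j$-th bit is $0$. This requirement is related to fractional distance in LP decoding [FWK05].

Taking the tensor square of a code keeps such a relaxation small but roughly doubles its error. We repair the error by grouping symbols, and certify the repair with one round of conditioning in the style of Lovász and Schrijver [LS91]. Grouping to amplify distance is used in [AEL95], and it is alternated with tensoring in [KMRS17]. What is new here is a linear certificate that survives the whole recursion (Theorem 3.2).

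Codes were also linked to slow uniform convergence by Briët, Dvir and Gopi [BDG17], through local decoding. Their accuracy deteriorates with the number of queries, and constant-query codes cannot have almost linear length [KT00]. Our certificates are not local decoders, and they keep the accuracy constant.

**Unique minimizers:** For every $\epsilon\le1/4$ and up to $d^{1-o(1)}/\epsilon$ samples, we can make the empirical minimizer unique and make all nearly minimizing points overfit (Theorem 3.6). We use the idea of a convex *link* from a message to its codeword, due to Burla and Livni [BL26], and implement a link by a small linear program. Their tolerance for approximate minimization is better than ours. At size $d^{2+o(1)}$, only the right-hand side of our program needs to be random.

**Other losses:** Every family of Boolean losses computed by small formulas can be realized by small Lipschitz linear programs on one fixed set of points (Theorem 3.8).

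**Semidefinite programs:** A different certificate, for expander codes, removes the $o(1)$ from the exponent (Theorem 4.2). Semidefinite distance certificates for these codes were developed in [JST23] for solutions with low covariance. We need a bound on the entire feasible set, and obtain it by following a random walk along disagreements.

## 2 Preliminaries

Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. Throughout, $\mathcal K$ is the unit ball of $\ell_p^d$, Lipschitz constants refer to $\ell_p$ unless stated otherwise, and $d$ is sufficiently large. We write $F^*=\min_{\mathcal K}F_D$ and $t_+=\max\{t,0\}$.

The *size* of a system of linear equations and inequalities is its number of variables plus its number of nonzero coefficients and right-hand sides. A polyhedron has size at most $s$ if it is a coordinate projection of the solution set of a system of size at most $s$. The *LP size* of a convex function is the size of its epigraph. Such a function is thus the value of a second-stage linear program. We use two standard facts about a nonempty polytope $P$ of size $s$.

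* The condition "$\lambda\ge0$ and $y\in\lambda P$" has size at most $s+2$. To see this, multiply all right-hand sides by $\lambda$. For $\lambda=0$ this forces $y=0$, since $P$ is bounded.
* By LP duality, $\xi\mapsto\max_{y\in P}\langle y,\xi\rangle$ has LP size $O(s)$.

Let $\Sigma$ be an alphabet of size $A$ and $M$ a set of $m$ positions. A *fractional word* is a vector $y\in\mathbb R^{M\times\Sigma}$ in which each block $y_u$ is a probability distribution on $\Sigma$. It satisfies $\|y\|_q\le m^{1/q}$. A word $w\in\Sigma^M$ gives the fractional word $e(w)$ whose blocks are point masses. The *agreement* of $y$ with $w$ is the linear function
$$\operatorname{agr}(y,w)=\frac1m\langle y,e(w)\rangle=\frac1m\sum_{u\in M}y_u(w_u).$$

The inputs of a *circuit* are bits, and its gates are arbitrary functions on finite sets. Its *cost* is the sum, over all gates, of the fan-in times the number of rows in the gate's table.

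## 3 Lower Bounds for Linear Programs

For comparison, recall the upper bounds for arbitrary convex $1$-Lipschitz losses when $p=2$. With constant probability, $\tilde O(d/\epsilon+1/\epsilon^2)$ samples make every ERM $\epsilon$-optimal [CLY24], and $\tilde O(d/\epsilon^2)$ samples give uniform convergence [SN05]. We match the dimension-dependent terms up to a factor $d^{o(1)}$ and logarithms.

### 3.1 Basic construction

**Definition 3.1.** A code $E:\Sigma^k\to\Sigma^M$ is *$(\gamma,s)$-certified* if, for every $i\in[k]$ and $\alpha\in\Sigma$, there is a polytope $P_{i,\alpha}$ of fractional words, of size at most $s$, with the following properties.

* *Completeness:* $e(E(a))\in P_{i,\alpha}$ whenever $a_i=\alpha$.
* *Soundness:* $\operatorname{agr}(y,E(b))\le\gamma$ whenever $y\in P_{i,\alpha}$ and $b_i\ne\alpha$.

**Theorem 3.2.** For every sufficiently large $d$ there is a $(\gamma,s)$-certified code over a finite field with
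$$mA+k\le d,\qquad k\ge d^{1-o(1)},\qquad s\le d^{1+o(1)},\qquad \gamma=o(1).$$
Its restriction to $\{0,1\}^k$ has a circuit of cost $d^{1+o(1)}$ in which at most $d$ paths lead from the inputs to any one output. Each $o(1)$ here is $O(\log\log\log d/\log\log d)$.

The proof is in Section 3.2. Given this code, define for $j\in[k]$ and $\xi\in\mathbb R^{M\times\Sigma}$
$$g_j(\xi)=\Big(\max_{y\in P_{j,1}}\frac{\langle y,\xi\rangle}{m}-\gamma\Big)_+.\tag{1}$$
This function is convex, nonnegative and $m^{-1/p}$-Lipschitz, and it has LP size $O(s)$. Completeness and soundness give
$$g_j(0)=0,\qquad g_j\big(e(E(b))\big)=(1-\gamma)\,b_j\quad\text{for all }b\in\{0,1\}^k.\tag{2}$$

**Theorem 3.3.** There are $k\ge d^{1-o(1)}$ convex $1$-Lipschitz functions on $\mathbb R^d$, each of LP size $d^{1+o(1)}$, whose uniform distribution $D$ has the following properties.

1. Every sample $S$ of size $n$ has an empirical minimizer $\hat x\in\mathcal K$ with
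$$F_D(\hat x)-F^*\ge(1-\gamma)(1-n/k),\qquad\text{where }\gamma=o(1).$$
2. For an absolute constant $c>0$ and every $n$, with probability $1-e^{-\Omega(k)}$,
$$\sup_{x\in\mathcal K}\big(F_D(x)-F_S(x)\big)\ge c\min\{1,\sqrt{k/n}\}.$$

*Proof.* Let $\xi$ be $m^{1/p}$ times the first $mA$ coordinates of $x$, and use the losses $g_j(\xi)$. They are $1$-Lipschitz in $x$, and $F^*=0$. Let $x_b\in\mathcal K$ be the point with $\xi=e(E(b))$ and all remaining coordinates zero. Let $n_j$ be the number of occurrences of $g_j$ in $S$.

For the first claim, set $b_j=1$ exactly when $n_j=0$. By (2), $F_S(x_b)=0$ and $F_D(x_b)\ge(1-\gamma)(1-n/k)$.

For the second, set $b_j=1$ exactly when $n_j/n<1/k$. The gap at $x_b$ is $(1-\gamma)Z$, where $Z=\sum_j(1/k-n_j/n)_+$. If $n<k$, then $\mathbb EZ\ge(1-1/k)^n\ge1/4$. If $n\ge k$, the binomial variable $n_j$ has mean absolute deviation $\Omega(\sqrt{n/k})$, so $\mathbb EZ=\Omega(\sqrt{k/n})$. Replacing one sample changes $Z$ by at most $\min\{1/n,1/k\}$. In both cases McDiarmid's inequality gives $Z\ge\mathbb EZ/2$ with probability $1-e^{-\Omega(k)}$. ∎

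### 3.2 Constructing the code

Let $r$ be a prime and $\Sigma$ a finite field containing $\mathbb F_r$. Let $T\ge2$ be an integer with $T^2\le r$. Suppose that $E:\Sigma^k\to\Sigma^M$ is a code whose position set $M$ is a vector space over $\mathbb F_r$.

We define a code $E'$ on messages $a\in\Sigma^{k\times k}$. First encode the columns, and then the rows:
$$c_{\cdot,j}=E(a_{\cdot,j})\quad(j\in[k]),\qquad w_{u,\cdot}=E(c_{u,\cdot})\quad(u\in M).$$
Then group $T$ entries of $w$ and evaluate the polynomial that has them as coefficients:
$$E'(a)_{u,v,\theta}=\sum_{t=0}^{T-1}w_{u+tv,\,v}\,\theta^t,\qquad(u,v,\theta)\in M\times M\times\mathbb F_r.\tag{3}$$
The new position set is again a vector space over $\mathbb F_r$, and it has size $rm^2$.

**Lemma 3.4.** If $E$ is $(\gamma,s)$-certified, then for every $\eta\in(0,1)$ the code $E'$ is $(\gamma',s')$-certified, where
$$\gamma'=\frac{\gamma}{1-\eta}+\frac{\gamma^2+\gamma/T}{\eta^2}+\frac Tr,\qquad s'=O\big(mAs+m^2A^{2T+1}\big).$$

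*Proof.* Fix a message position $(i,j)$ and a symbol $\alpha$. The new polytope is the projection to $y$ of the following system.

(a) A fractional word $\pi\in P_{i,\alpha}$. It represents the column $c_{\cdot,j}$.

(b) For every $u\in M$ and $\beta\in\Sigma$, vectors
$$\pi^{u,\beta}\in\pi_u(\beta)\,P_{i,\alpha},\qquad\psi^{u,\beta}\in\pi_u(\beta)\,P_{j,\beta}.$$
They represent that column and the row $w_{u,\cdot}$ on the event $c_{u,j}=\beta$.

(c) For every $(u,v)\in M^2$, a probability distribution $\mu_{u,v}$ on tuples $(\beta_t,\omega_t)_{0\le t<T}\in\Sigma^{2T}$. For all $t$, all $t'\neq t$ and all symbols, it satisfies
$$\mu_{u,v}(\beta_t=\beta,\ \omega_t=\omega)=\psi^{u+tv,\beta}_v(\omega),$$
$$\mu_{u,v}(\beta_t=\beta,\ \beta_{t'}=\beta')=\pi^{u+tv,\beta}_{u+t'v}(\beta').$$

(d) The block $y_{u,v,\theta}$ is the distribution of $\sum_t\omega_t\theta^t$ under $\mu_{u,v}$.

*Size.* Parts (a) and (b) use $1+2mA$ systems of size at most $s+2$. For each $(u,v)$, there are $A^{2T}$ variables in $\mu_{u,v}$, and each occurs in $O(T^2+r)=O(A)$ constraints. The remaining terms in (c) and (d) number $O(T^2A^2+rA)$. This gives the stated $s'$.

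*Completeness.* Suppose $a_{i,j}=\alpha$. Take
$$\pi=e(c_{\cdot,j}),\qquad\pi^{u,\beta}=\pi_u(\beta)\,\pi,\qquad\psi^{u,\beta}=\pi_u(\beta)\,e(w_{u,\cdot}).$$
Let $\mu_{u,v}$ be the point mass at $(c_{u+tv,j},w_{u+tv,v})_t$. All constraints hold, and $y=e(E'(a))$.

*Soundness.* Fix a feasible solution and a message $b$ with $b_{i,j}\ne\alpha$. Let $c^*=E(b_{\cdot,j})$, and let $w^*$ be the array $w$ computed from $b$. Draw $(u,v)$ uniformly, and then draw a tuple from $\mu_{u,v}$. Define
$$X_t=\mathbf 1\{\beta_t=c^*_{u+tv}\},\qquad Y_t=\mathbf 1\{\beta_t\ne c^*_{u+tv}\text{ and }\omega_t=w^*_{u+tv,v}\}.$$

The pair $(u+tv,v)$ is uniform on $M^2$. Row $u$ of $w^*$ encodes a message whose $j$-th symbol is $c^*_u$. Soundness of $E$ therefore gives
$$\mathbb EX_t=\operatorname{agr}(\pi,c^*)\le\gamma,\qquad
\mathbb EY_t=\frac1m\sum_u\sum_{\beta\ne c^*_u}\operatorname{agr}(\psi^{u,\beta},w^*_{u,\cdot})\le\gamma.$$
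For $t\ne t'$, the difference $t-t'$ is invertible in $\mathbb F_r$, so $(u+tv,u+t'v)$ is also uniform on $M^2$. Applying soundness twice,
$$\mathbb E[X_tX_{t'}]=\frac1m\sum_u\operatorname{agr}(\pi^{u,c^*_u},c^*)\le\frac1m\sum_u\gamma\,\pi_u(c_u^*)\le\gamma^2.$$

Let $X$ and $Y$ be the averages of the $X_t$ and the $Y_t$. Then $\mathbb EX^2\le\gamma^2+\gamma/T$ and $\mathbb EY\le\gamma$. If $\omega_t=w^*_{u+tv,v}$ for all $t$, then $X+Y=1$. By Markov's inequality, this event has probability at most
$$\Pr[X\ge\eta]+\Pr[Y\ge1-\eta]\le\frac{\gamma^2+\gamma/T}{\eta^2}+\frac\gamma{1-\eta}.$$
Outside this event, $\sum_t(\omega_t-w^*_{u+tv,v})\theta^t$ is a nonzero polynomial of degree less than $T$. It vanishes at a uniform $\theta\in\mathbb F_r$ with probability at most $T/r$. By (d), the overall probability that it vanishes is $\operatorname{agr}(y,E'(b))$. Hence this agreement is at most $\gamma'$. ∎

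*Proof of Theorem 3.2.* Let $J$ be the largest integer with $J2^J\le5\log_2d$, and put $L=2^{-J}\log_2d$. Then $J=\Theta(\log\log d)$ and $J/5\le L\le J/2$. Set
$$R=10J,\qquad T=R^3,\qquad\eta=1/R.$$
Choose a prime $r\in[R^7,2R^7]$. Let $A$ be the largest power of $r$ with $r^2A\le2^L$. For large $d$ we have $r^2\le A\le2^{J/2}$. Let $\Sigma$ be the field with $A$ elements.

Start with the Reed–Solomon code that evaluates polynomials with $k_0=A/r$ coefficients on all of $\Sigma$. Distinct codewords have agreement at most $1/r$. Take $P_{i,\alpha}$ to be the convex hull of the relevant codewords, with one variable for each of them. This code is $(1/r,A^A)$-certified. Now apply Lemma 3.4 a total of $J$ times.

*Error.* While $\gamma\le R^{-3}$, the lemma gives
$$\gamma'\le(\gamma+2R^{-4})+2R^{-4}+R^{-4}=\gamma+5R^{-4}.$$
Since $1/r+5JR^{-4}\le R^{-3}$, the bound $\gamma\le R^{-3}$ holds at every step.

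*Length.* The final code has $k=(A/r)^{2^J}$ and $m=(rA)^{2^J}/r$. Thus $k\le m\le d/r^{2^J}$, which implies $mA+k\le d$. Maximality of $A$ gives $A/r>2^L/r^4$, so
$$k\ge d^{\,1-4\log_2r/L}=d^{\,1-O(\log J/J)}.$$

*Size.* Once $r$ exceeds the constant in the lemma, each step satisfies
$$s'/m'\le A\,(s/m)+A^{2T+1}.$$
Since $2T+1\le A$, the final ratio $s/m$ is at most $A^{J+A+1}$. We have $A^{2^J}\le d$ and $A\le2^{J/2}$, so this ratio is $d^{O(2^{-J/2})}$.

*Circuit.* Use one gate for each Reed–Solomon evaluation and one for each sum in (3). If $E$ uses at most $2m$ gates, then $E'$ uses at most $2m(k+m)+rm^2\le2m'$ gates. Every fan-in is at most $A$, so the final cost is at most $2mA^{A+1}\le d^{1+O(2^{-J/2})}$.

If at most $\Phi$ paths lead to each output of $E$, then at most $T\Phi^2$ lead to each output of $E'$. The final number is therefore at most $(Tk_0)^{2^J}\le A^{2^J}\le d$. ∎

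### 3.3 Uniqueness of the minimizer does not help

In Theorem 3.3 the origin is also an empirical minimizer. To remove it, we add variables that record which losses were sampled and link them to the codeword.

**Lemma 3.5.** Let $E:\{0,1\}^k\to\Sigma^M$ satisfy $mA+k\le d$. Suppose it has a circuit of cost $s_E$ with at most $d$ paths from the inputs to each output. Then there is a convex function $\rho(\xi,z)\ge0$ on $\mathbb R^{M\times\Sigma}\times\mathbb R^k$, of LP size $O(s_E+d)$, that is $d(d+2)$-Lipschitz in $\ell_\infty$. It satisfies $\rho(0,0)=m$ and, for every $b\in\{0,1\}^k$,
$$\rho\big(e(E(b)),b\big)=0,\qquad\|\xi-e(E(b))\|_1\le3d^2\big(\rho(\xi,z)+\|z-b\|_1\big).$$

*Proof.* For input $j$, put $\delta_{j,0}(z)=z_j$ and $\delta_{j,1}(z)=1-z_j$. For a gate $G$ with input wires $G_1,\dots,G_\ell$, put
$$\delta_{G,\beta}(z)=\min\Big\{1,\ \min_{\alpha:\,G(\alpha)=\beta}\ \sum_{t=1}^{\ell}\delta_{G_t,\alpha_t}(z)\Big\}.$$
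By induction these functions are concave. At a Boolean point, $\delta_{G,\beta}$ is $0$ if the gate has value $\beta$, and is $1$ otherwise. Its $\ell_\infty$ Lipschitz constant is at most the number of paths from the inputs to $G$. Identify each $u\in M$ with its output gate, and define
$$\rho(\xi,z)=\sum_{u,\beta}\big(1-\delta_{u,\beta}(z)-\xi_u(\beta)\big)_++\sum_u\big(\|\xi_u\|_1-1\big)_+.$$
Convexity, the Lipschitz bound and the two stated values follow directly.

For the LP, replace each $\delta_{G,\beta}$ by a variable that is bounded above by every expression in its minimum. The recursion is monotone and $\rho$ is nonincreasing in these variables. Minimizing over them therefore gives exactly $\rho$, with a system of size $O(s_E+d)$.

Finally, let $w=E(b)$ and $\tau=\rho(\xi,z)+\|z-b\|_1$. Since $\delta_{u,w_u}(z)\le d\|z-b\|_1$, we have $\xi_u(w_u)\ge1-d\tau$. Also $\|\xi_u\|_1\le1+\tau$. Hence $|\xi_u(w_u)-1|\le d\tau$, and the other entries of $\xi_u$ have total absolute value at most $(d+1)\tau$. Summing over $u$ proves the inequality. ∎

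**Theorem 3.6.** There is $k\ge d^{1-o(1)}$ such that the following holds for every $\epsilon\in(0,1/4]$. There is a distribution $D$ on $k+1$ convex $1$-Lipschitz functions, each of LP size $d^{1+o(1)}$, such that for every $1\le n\le k/(32\epsilon)$, with probability at least $1-e^{-k/24}$ over $S\sim D^n$:

* $F_S$ has a unique minimizer in $\mathcal K$;
* every $x\in\mathcal K$ with $F_S(x)\le\min_{\mathcal K}F_S+\epsilon^2/d^6$ satisfies $F_D(x)-F^*\ge\epsilon$.

*Proof.* Take the code of Theorem 3.2, with $\gamma\le1/100$. Write
$$x=\Big(\frac{\xi}{2m^{1/p}},\ \frac{z}{2k^{1/p}},\ \zeta\Big),$$
where $\zeta$ contains the $d-mA-k$ remaining coordinates. Define
$$h_0=\rho(\xi,z)+\|z-\mathbf 1\|_1+\|\zeta\|_1,\qquad h_j=h_0+\frac k\epsilon|z_j|\quad(j\in[k]).$$
With $g_0=0$ and $\kappa=\epsilon/(20d^3)$, the losses are
$$f_j=\tfrac25\,g_j(\xi)+\kappa h_j,\qquad0\le j\le k.$$
The distribution $D$ gives mass $1-4\epsilon$ to $f_0$ and mass $4\epsilon/k$ to each other loss.

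Each loss has LP size $d^{1+o(1)}$. The function $g_j$ is $2$-Lipschitz in $x$. The function $h_j$ is $2d^2/\epsilon$-Lipschitz in the $\ell_\infty$ norm of $(\xi,z,\zeta)$, and hence $4d^3/\epsilon$-Lipschitz in $x$. So $f_j$ has Lipschitz constant at most $\frac45+\frac15=1$.

Given $S$, set $b_j=1$ exactly when $f_j$ was not sampled. Let $\hat x\in\mathcal K$ be the point with $(\xi,z,\zeta)=(e(E(b)),b,0)$. By (2), every sampled $g_j$ attains its minimum value $0$ there.

If $f_j$ was sampled, then $|z_j|$ has coefficient at least $k/(\epsilon n)\ge32$ in the empirical average of the $h$'s. Together with the term $|z_j-1|$, it exceeds its value at $z_j=0$ by at least $|z_j|$. If $f_j$ was not sampled, only the term $|z_j-1|$ is present. Using Lemma 3.5, we get for every $x$
$$F_S(x)-F_S(\hat x)\ \ge\ \kappa\big(\rho(\xi,z)+\|z-b\|_1+\|\zeta\|_1\big)\ \ge\ \frac{\kappa}{3d^2}\|x-\hat x\|_p.$$
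Thus $\hat x$ is the unique minimizer. Moreover, an empirical gap of at most $\epsilon^2/d^6$ forces $\|x-\hat x\|_p\le60\epsilon/d$.

The number of samples other than $f_0$ has mean at most $k/8$. By the Chernoff bound, it is at most $k/4$ with probability at least $1-e^{-k/24}$. On that event,
$$F_D(\hat x)\ge4\epsilon\cdot\tfrac34\cdot\tfrac25(1-\gamma)\ge1.18\,\epsilon.$$
On the other hand, $F^*\le F_D(0)=\kappa(m+k)\le\epsilon/(20d^2)$. Since $F_D$ is $1$-Lipschitz, the second claim follows for $d\ge400$. ∎

**Remark 3.7 (fixed recourse).** All these losses take values in $[0,2]$ on $\mathcal K$. On that set, therefore,
$$f_j=\max_{0\le i\le k}\big(f_i-2\cdot\mathbf 1\{i\ne j\}\big).$$
The right side is the value of a linear program of size $d^{2+o(1)}$. Its objective and constraint matrix do not depend on $j$, so only its right-hand side is random.

### 3.4 Other Boolean losses

The points $x_b$ from the proof of Theorem 3.3 support much more than the losses $b\mapsto b_j$. The next argument is the formula-to-polytope construction of [FHW21], applied to our certificates.

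**Theorem 3.8.** Let $\varphi:\{0,1\}^k\to\{0,1\}$ have an AND/OR formula with $\ell$ literal leaves. Then there is a convex $1$-Lipschitz function $g_\varphi\ge0$ on $\mathbb R^d$, of LP size $\ell\,d^{1+o(1)}$, such that $g_\varphi(0)=0$ and $g_\varphi(x_b)=(1-\gamma)\varphi(b)$ for all $b$.

*Proof.* Assign $P_{j,1}$ to the literal $b_j$ and $P_{j,0}$ to its negation. At an AND gate take the intersection. At an OR gate take the convex hull of the union, discarding empty sets. The convex hull of $P$ and $P'$ is described by
$$y=y^1+y^2,\qquad y^1\in\lambda P,\qquad y^2\in\lambda'P',\qquad\lambda+\lambda'=1.$$
So the final polytope $P_\varphi$ has size $O(\ell(s+d))$.

By induction, $P_\varphi$ contains $e(E(b))$ when $\varphi(b)=1$. When $\varphi(b)=0$, all its points have agreement at most $\gamma$ with $E(b)$. Use $P_\varphi$ in (1), or take $g_\varphi=0$ if it is empty. ∎

## 4 Lower Bounds for Semidefinite Programs

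We now obtain $k=\Omega(d)$ from the expander codes of [SS96]. Let $\Delta=512$. For every sufficiently large $N$ there is a $\Delta$-regular graph on $N$ vertices whose normalized adjacency matrix $H$ has all nontrivial eigenvalues in $[-1/8,1/8]$ [Fri08].

Label the edges by elements of $\mathbb F_{512}$. Require that the labels at each vertex form a Reed–Solomon codeword of length $\Delta$ and dimension $3\Delta/4$. Distinct local codewords differ on more than $\Delta/4$ edges. The valid labelings form a space of dimension at least $N\Delta/2-N\Delta/4\ge N$. We can therefore choose edges $e_1,\dots,e_N$ and a linear encoding $b\mapsto w(b)$ with $w(b)_{e_j}=b_j$.

A *view* of a vertex set $W$ is a labeling of the edges touching $W$ that is a local codeword at every vertex of $W$. Let $B(v)$ be the ball of radius $2$ around $v$. For $b\in\{0,1\}^N$, define $E(b)_v$ to be the view of $B(v)$ given by $w(b)$. This code has $m=k=N$ and an alphabet of constant size $A$.

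**Lemma 4.1.** For each $j$ there is a compact convex set $P_j$ of fractional words, described by a semidefinite program of size $N^{O(1)}$, with the following properties. If $b_j=1$, then $e(E(b))\in P_j$. If $b_j=0$, then $\operatorname{agr}(y,E(b))\le1/100$ for all $y\in P_j$.

*Proof.* Let $v_0$ be an endpoint of $e_j$, and let $\ell=\lceil\log_2N\rceil$. Let $\mathcal W$ consist of the empty set, the balls $B(v)$, and the vertex sets of all walks from $v_0$ of length at most $\ell$. Introduce a vector $U_{W,\lambda}$ for every $W\in\mathcal W$ and every view $\lambda$ of $W$. There are $N^{O(1)}$ such vectors. Write $U_\emptyset$ for the vector of the empty view. Impose the following constraints, all of which are linear in the Gram matrix.

1. $\|U_\emptyset\|=1$ and all inner products are nonnegative. Views that disagree on an edge have orthogonal vectors.
2. If $W\subseteq W'$ belong to $\mathcal W$, then $U_{W,\lambda}=\sum U_{W',\lambda'}$, summed over the views $\lambda'$ that extend $\lambda$.
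3. $U_{W,\lambda}=0$ if $\lambda$ gives $e_j$ a label other than $1$.

Set $y_v(\lambda)=\|U_{B(v),\lambda}\|^2$. By the first two constraints, $y$ is a fractional word and
$$\langle U_{W,\lambda},U_\emptyset\rangle=\|U_{W,\lambda}\|^2\le1.\tag{4}$$
Let $P_j$ be the set of feasible $y$. If $b_j=1$, assign $U_\emptyset$ to the views of $w(b)$ and zero to all other views. This shows $e(E(b))\in P_j$.

Now fix a feasible solution and $w=w(b)$ with $b_j=0$. Consider the random walk that starts at $v_0$ and always follows a uniformly chosen incident edge whose label differs from $w$. For a walk $\omega$ from $v_0$ and a view $\lambda$ of its vertex set with $\lambda(e_j)=1$, let $\operatorname{pr}(\omega,\lambda)$ be the probability of following $\omega$ under the labels $\lambda$. At $v_0$, and at any vertex entered through a disagreeing edge, the two local codewords are distinct. So every step has more than $\Delta/4$ choices.

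For $t\le\ell$, define
$$\pi_t(v)=\sum_{\omega,\lambda}\operatorname{pr}(\omega,\lambda)\,U_{\omega,\lambda},$$
where $\omega$ ranges over the walks of length $t$ that end at $v$. The distribution of the next step depends only on the view seen so far. Constraint 2 therefore gives
$$\pi_{t+1}(v')=\sum_{\omega,\lambda}\operatorname{pr}(\omega,\lambda)\,\Pr[\text{the next vertex is }v'\mid\omega,\lambda]\;U_{\omega,\lambda},$$
where $\omega$ now ranges over all walks of length $t$.

Since $\pi_0(v_0)=U_\emptyset$, it follows that $\sum_v\pi_t(v)=U_\emptyset$ for every $t$. It also follows that $4(H\pi_t)(v')-\pi_{t+1}(v')$ is a nonnegative combination of the vectors $U$. All inner products are nonnegative, so $\|\pi_{t+1}(v')\|\le4\|(H\pi_t)(v')\|$.

Put $a_t=\sum_v\|\pi_t(v)\|^2$. Split $\pi_t$ into the constant $U_\emptyset/N$ and a part of mean zero. The eigenvalue bound gives
$$a_{t+1}\le16\Big(\frac1N+\frac{a_t}{64}\Big)=\frac{16}N+\frac{a_t}4.$$
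As $a_0=1$, we obtain $a_\ell\le64/(3N)+4^{-\ell}\le23/N$. Let $\nu=NH^2\pi_\ell$. Applying the eigenvalue bound again,
$$\frac1N\sum_v\|U_\emptyset-\nu(v)\|^2\le N\cdot8^{-4}a_\ell<\frac1{100}.\tag{5}$$

Every view with a nonzero coefficient in $\nu(v)$ disagrees with $w$ on an edge touching $B(v)$. So $\nu(v)$ is orthogonal to $U=U_{B(v),E(b)_v}$. By (4), $\|U\|^2=\langle U,U_\emptyset-\nu(v)\rangle$, and Cauchy–Schwarz gives
$$y_v(E(b)_v)=\|U\|^2\le\|U_\emptyset-\nu(v)\|^2.$$
Averaging over $v$ and using (5) completes the proof. ∎

**Theorem 4.2.** Theorems 3.3 and 3.6 hold with $k=\Omega(d)$ and $\gamma=1/100$ when the LP size bound is replaced by the requirement that each epigraph have a semidefinite representation of size $d^{O(1)}$. For such losses, ERM requires $\Omega(d/\epsilon)$ samples for all $\epsilon\le1/4$. Uniform convergence requires $\Omega(d/\epsilon^2)$ samples for all $\epsilon$ below an absolute constant.

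*Proof.* Take $N=\lfloor d/(A+1)\rfloor$ and use $P_j$ in (1). Lemma 4.1 gives (2).

Restrict the Gram matrix to the span of the ranges of all feasible Gram matrices. The program then has a positive definite feasible point. Strong duality, with attainment in the dual, gives a polynomial-size semidefinite representation of the epigraph of $g_j$.

Each edge label is a linear form in $N$ bits and can be computed by $N-1$ gates of fan-in two. Each output collects a constant number of edge labels, and we may take $A$ to be at least that number. This circuit has cost $O(N^2)$ and at most $AN\le d$ paths to each output, so Lemma 3.5 applies. The proofs of Theorems 3.3 and 3.6 use no other properties of the code. ∎

## 5 Discussion

A short convex formulation does almost nothing for the worst-case generalization of ERM. The gap between sample average approximation and stochastic gradient methods is already present, at nearly full strength, in two-stage linear programming. Dimension-free guarantees for ERM must therefore use more than the size of the formulation and the Lipschitz constant.

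For linear programs we do not reach $\Omega(d)$. The $o(1)$ in the exponent also decays very slowly, so the result is asymptotic. A code of constant rate with a polynomial-size linear certificate would close the gap. Conversely, an $o(d)$ upper bound would separate linear from semidefinite programs by their sample complexity. It also remains open whether restricted second stages, such as network flows, admit polynomial lower bounds at constant accuracy.
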